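\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amsfonts,cite}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Converse for the DD Algorithm\\in Bernoulli Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study the definite defectives (DD) algorithm for noiseless nonadaptive group testing with a Bernoulli design, where $k = \Theta(n^\theta)$ of $n$ items are defective and $0<\theta<1$. Aldridge gave an upper bound on the rate of DD which makes it strictly suboptimal for $\theta < 0.407$. We give a short elementary proof of this theorem, in the known sharp form that extends suboptimality to all $\theta < 1/2$. It rests on one finite-size inequality, valid for every Bernoulli parameter, and needs no typical sets, Chernoff bounds or earlier converse results.
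\end{abstract}

\section{Introduction}

In group testing, a few items in a large population are defective, and we look for them by testing pools of items. A test is positive when its pool includes a defective, and is negative otherwise. In the nonadaptive problem, all the pools are chosen before any outcome is seen, and a detection algorithm then estimates the defective set. This paper is about the limits of one practical detection algorithm, the DD algorithm of Aldridge, Baldassini, and Johnson \cite{ABJ}.

Let us fix notation. We write $n$ for the number of items and $T$ for the number of tests. The defective set $\K$ is a uniformly random set of $k$ items. In asymptotic statements, $n \to \infty$ and $k = \Theta(n^\theta)$ for a fixed $\theta \in (0,1)$. We write $\log$ for $\log_2$, and $h$ for the binary entropy function.

\begin{definition}
Let $x_{ti} \in \{0,1\}$ indicate whether test $t$ contains item $i$. The design is \emph{Bernoulli} with parameter $p$ if the $x_{ti}$ are independent and each equals $1$ with probability $p$.
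\end{definition}

\begin{definition}
The \emph{rate} of a scheme with $T$ tests is $\log\binom nk / T$ (see \cite{BJA}). An algorithm \emph{succeeds} if its output is $\K$. It \emph{achieves} $R$ if there are $p = p(n)$ and $T = T(n)$ for which the rate eventually exceeds $R$ and the success probability under the Bernoulli design tends to $1$. The supremum of the rates achieved by algorithm A is denoted $R^*_{\mathrm A}$.
\end{definition}

By results of Scarlett and Cevher \cite{sc} and Aldridge \cite{capacity}, the best rate over all detection algorithms is
\begin{equation} \label{cap}
  C = \max_{\nu > 0} \min \left\{ h(\ee^{-\nu}),\ \frac{\nu \ee^{-\nu}}{\ln 2} \frac{1-\theta}{\theta} \right\} .
\end{equation}
An algorithm is called \emph{optimal} if $R^*_{\mathrm A} = C$, and \emph{strictly suboptimal} if $R^*_{\mathrm A} < C$. We use \eqref{cap} only as this benchmark.

The main theorem of Aldridge \cite[Theorem 4]{source} states that
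\begin{multline} \label{old}
  R^*_{\mathrm{DD}} \leq \max_{\nu > 0} \min \bigg\{ \ee^{-\nu} \log \ee^\nu + \nu\ee^{-\nu} \log \frac{1}{1 - \ee^{-\nu}} , \\
  \frac{\nu \ee^{-\nu}}{\ln 2} \frac{1-\theta}{\theta} \bigg\} ,
\end{multline}
and that DD is strictly suboptimal when $\theta$ is below $\theta^* = 1/(2-\ln(1-\ee^{-1})) \approx 0.407$. The first term in \eqref{old} is derived there by an informal count of the information that DD extracts from each test. The second term, and the reduction to $p$ of order $1/k$, are imported from the capacity converse \cite{capacity}. That converse in turn combines a typical-set argument with converses for two other algorithms.

Scarlett and Johnson \cite[Appendix F]{SJ} later showed that, for $p = \nu/k$ with $\nu$ fixed, DD cannot exceed the rate $1/(\ee\ln 2)$. Their proof, which also handles one-sided noise, applies binomial tail bounds to the number of negative tests and then to the number of nondefectives that avoid them. It finishes with a union bound over the tests that might identify a given defective. Together with \cite{capacity} and the achievability result of \cite{ABJ}, this shows that $R^*_{\mathrm{DD}}$ equals
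\begin{equation} \label{Rzero}
  R_0 = \frac{1}{\ee\ln 2} \min\left\{ 1, \frac{1-\theta}{\theta} \right\} .
\end{equation}
This is the simplest complete route to \eqref{old} that we know of in the literature. Coja-Oghlan et al.\ \cite{CGHL} prove the corresponding converse for designs with a near-constant number of tests per item.

Our contribution is a shorter and self-contained proof that $R^*_{\mathrm{DD}} \leq R_0$, and hence of Aldridge's theorem. It is given in Section II. We keep the union bound of Scarlett and Johnson, but replace both concentration steps by one exact expectation. The result depends on $p$ only through $p(1-p)^{k-1}$. The same quantity governs a coupon collector estimate, which takes the place of the capacity converse. All values of $p$ are therefore treated at once, and no reduction to $p$ of order $1/k$ is needed.

Section III is not needed for the converse. It gives a brief proof of the matching lower bound, so that the remaining theorems of \cite{source}, on SCOMP and linear programming, are covered too.

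\section{DD is suboptimal for all $\theta < 1/2$}

The DD algorithm \cite{ABJ} has two steps.
\begin{enumerate}
  \item Call an item a \emph{possible defective} if it lies in no negative test.
  \item Say that test $t$ \emph{identifies} item $i$ if $i$ is the only possible defective in $t$. Output the set of identified items.
\end{enumerate}
Every defective is a possible defective, and a test containing a possible defective is positive. So if $t$ identifies $i$, then $i$ is defective and is the only defective in $t$. Thus DD succeeds exactly when every defective is identified. By symmetry, we may regard $\K$ as fixed.

Throughout, we put
\[ q = 1-p, \qquad r = pq^{k-1} . \]
Here $r$ is the probability that a given defective is the only defective in a given test.

\begin{theorem} \label{main}
For a Bernoulli design with any $p \in [0,1]$, $T \geq 1$ and $2 \leq k < n$,
\begin{equation} \label{finite}
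  \PP(\text{DD succeeds}) \leq \min\left\{ \frac1k, \frac{T}{n-k} \right\} (1-r)^{-T} .
\end{equation}
For $k = \Theta(n^\theta)$ with $\theta \in (0,1)$, it follows that $R^*_{\mathrm{DD}} \leq R_0$. In particular, \eqref{old} holds, and DD is strictly suboptimal for every $\theta < 1/2$, and so for every $\theta<\theta^*$.
\end{theorem}

The two terms in \eqref{finite} reflect the two ways in which a defective can be hidden: by other defectives, or by nondefectives that survive the first step.

\begin{IEEEproof}
If $p$ is $0$ or $1$, then no test contains exactly one defective, and DD fails. So assume $0<p<1$.

\emph{The first term.} Call a defective \emph{masked} if there is no test in which it is the only defective. DD can succeed only if the number $Z$ of masked defectives is zero. A given defective is masked with probability $(1-r)^T$. Two given defectives are both masked with probability $(1-2r)^T \leq (1-r)^{2T}$, since they cannot both be the only defective in one test. So the covariances are nonpositive, $\Var Z \leq \EE Z$, and Chebyshev's inequality gives
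\[ \PP(Z = 0) \leq \frac{1}{\EE Z} = \frac1k (1-r)^{-T} . \]

\emph{The second term.} Fix a defective $i$ and a test $t$. Condition on the placement of the defectives in the other $T-1$ tests, and let $M \sim \mathrm{Bin}(T-1,q^k)$ be the number of those tests that are negative. For $t$ to identify $i$, it must contain $i$, and so be positive. Moreover, no nondefective may lie in $t$ while avoiding all $M$ negative tests. These requirements on different items are independent, so
\begin{equation} \label{onetest}
  \PP(t \text{ identifies } i \mid M) \leq p\,(1-pq^M)^{n-k} \leq \frac{q^{-M}}{n-k} ,
\end{equation}
where we used $(1-u)^a \leq \ee^{-au} \leq 1/(au)$. The binomial generating function gives
\begin{equation} \label{moment}
  \EE\, q^{-M} = (1 - q^k + q^{k-1})^{T-1} = (1+r)^{T-1} ,
\end{equation}
which is at most $(1-r)^{-T}$. Summing over $t$, the probability that $i$ is identified is at most $T(1-r)^{-T}/(n-k)$. This proves \eqref{finite}.

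\emph{The rate.} For $R > 0$, put
\begin{equation} \label{cm}
  c = \frac{1-\theta}{R\,\ee\ln 2}, \qquad m = \max\{\theta,1-\theta\} ,
\end{equation}
so that $c/m = R_0/R$. Since $\log\binom nk \sim (1-\theta)k\log n$, a rate above $R$ requires $T \leq (c+o(1))\,\ee k\ln n$. Whatever the value of $p$, we have
\[ r \leq p\,\ee^{-(k-1)p} \leq \frac{1}{\ee(k-1)} , \]
and therefore $(1-r)^{-T} \leq n^{c+o(1)}$. The minimum in \eqref{finite} is at most $n^{-m+o(1)}$. So DD succeeds with probability at most $n^{c-m+o(1)}$, which tends to $0$ if $R > R_0$. Hence $R^*_{\mathrm{DD}} \leq R_0$.

Finally, take $\nu = 1$ in either \eqref{cap} or \eqref{old}. The first term of the minimum is then strictly greater than $\ee^{-1}\log\ee = 1/(\ee\ln 2)$, and the second equals $(1-\theta)/(\theta\,\ee\ln 2)$. So the right-hand side of \eqref{old} is at least $R_0$, and $C > R_0$ when $\theta < 1/2$.
\end{IEEEproof}

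The argument for the first term is the standard second moment bound for the coupon collector problem. Masked defectives were used for converses in \cite{ABJ,capacity}, where the same probabilities enter an inclusion--exclusion argument, and later in \cite{PJA}, where the error probability is shown to tend to $1$. The binomial law of the number of negative tests is also a standard tool \cite{ABJ,capacity,YDJ}. The step that we have not seen elsewhere is the combination of \eqref{onetest} with the negative moment \eqref{moment}.

This step also applies to the COMP algorithm \cite{chan}, which outputs all the possible defectives. For $0<p<1$, with $M \sim \mathrm{Bin}(T,q^k)$ now counting all negative tests, COMP succeeds with probability
\[ \EE\,(1-q^M)^{n-k} \leq \frac{\EE\,q^{-M}}{n-k} = \frac{(1+r)^T}{n-k} , \]
and for $p \in \{0,1\}$ it fails. At rates above $R$, this bound is at most $n^{c-1+o(1)}$. We thus recover the tight converse $R^*_{\mathrm{COMP}} \leq (1-\theta)/(\ee\ln2)$ of \cite{capacity}.

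\section{Three optimal algorithms for $\theta \geq 1/2$}

The results of this section are known, and we include proofs for completeness.

\subsection{DD}

The following lemma is due to Aldridge, Baldassini, and Johnson \cite{ABJ}. We follow the two-stage analysis of \cite{SJ}, again with a generating function in place of concentration.

\begin{lemma} \label{ach}
With Bernoulli tests and $\theta \in (0,1)$, we have $R^*_{\mathrm{DD}} \geq R_0$.
\end{lemma}

\begin{IEEEproof}
Let $0<R<R_0$, so that $c>m$ in \eqref{cm}. Take $p = 1/k$, and let $T$ be the largest integer below $\log\binom nk/R$, so that $T \sim c\,\ee k\ln n$. Put $g = k/\ln n$, and take $n$ large enough that $g \geq 1$.

Let $G$ count the nondefectives that are possible defectives. A given test is negative and contains a given nondefective with probability $rq$. So, by Markov's inequality,
\[ \PP(G > g) \leq \frac ng (1-rq)^T \leq \frac ng (1-rq^g)^T . \]

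Now condition on which tests are negative and on the contents of those tests. This determines the possible defectives and the number $N \sim \mathrm{Bin}(T,1-q^k)$ of positive tests. The positive tests remain independent, each being a Bernoulli pool conditioned to meet $\K$. Each therefore identifies a given defective $i$ with probability $rq^G/(1-q^k)$. Hence the probability that $G \leq g$ and $i$ is not identified is at most
\[ \EE \left( 1 - \frac{rq^g}{1-q^k} \right)^{N} = (1-rq^g)^T . \]
Since $rq^g \sim 1/(\ee k)$, a union bound gives
\[ \PP(\text{DD fails}) \leq \Big( \frac ng + k \Big) (1-rq^g)^T = n^{m-c+o(1)} , \]
which tends to $0$.
\end{IEEEproof}

\subsection{SCOMP and linear programming}

SCOMP \cite{ABJ} starts from the output of DD. As long as some positive test contains no item of the current estimate, it adds a possible defective that lies in as many such tests as possible.

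A linear programming (LP) algorithm \cite{mal} minimises $\sum_i z_i$ over real $z_i \geq 0$, subject to $\sum_i x_{ti}z_i \geq 1$ for positive tests $t$ and $\sum_i x_{ti}z_i = 0$ for negative tests $t$. It then rounds the minimiser to a set of items. As in \cite{source}, we allow any rounding rule that sends a $0$--$1$ vector to its support.

The next result and its deduction from Lemma \ref{ach} are Aldridge's \cite[Theorems 8 and 9]{source}.

\begin{theorem}
Let A be SCOMP or an LP algorithm as above. With Bernoulli tests and $\theta \in (0,1)$, we have $R^*_{\mathrm A} \geq R^*_{\mathrm{DD}} = R_0$. Both A and DD are optimal when $\theta \geq 1/2$.
\end{theorem}

\begin{IEEEproof}
Suppose that DD outputs $\K$. Every positive test meets $\K$, so SCOMP adds nothing. In the linear program, a feasible vector vanishes outside the possible defectives, so a test identifying $i \in \K$ forces $z_i \geq 1$. The indicator vector of $\K$ is feasible, and is therefore the unique minimiser.

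Thus A succeeds whenever DD does, and Theorem \ref{main} and Lemma \ref{ach} give $R^*_{\mathrm A} \geq R^*_{\mathrm{DD}} = R_0$. If $\theta \geq 1/2$, then using $\nu\ee^{-\nu} \leq 1/\ee$ in \eqref{cap} gives $C \leq R_0$, so both algorithms are optimal.
\end{IEEEproof}

\begin{thebibliography}{11}

\bibitem{ABJ}
M. Aldridge, L. Baldassini, and O. Johnson, ``Group testing algorithms: bounds and simulations,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 6, pp. 3671--3687, 2014.

\bibitem{BJA}
L. Baldassini, O. Johnson, and M. Aldridge, ``The capacity of adaptive group testing,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013, pp. 2676--2680.

\bibitem{sc}
J. Scarlett and V. Cevher, ``Limits on support recovery with probabilistic models: an information-theoretic framework,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 1, pp. 593--620, 2017.

\bibitem{capacity}
M. Aldridge, ``The capacity of Bernoulli nonadaptive group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 11, pp. 7142--7148, 2017.

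\bibitem{source}
M. Aldridge, ``On the optimality of some group testing algorithms,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017, pp. 3085--3089. arXiv:1705.02708.

\bibitem{SJ}
J. Scarlett and O. Johnson, ``Noisy non-adaptive group testing: a (near-)definite defectives approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020. Appendix lettering as in arXiv:1808.09143.

\bibitem{CGHL}
A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, ``Information-theoretic and algorithmic thresholds for group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020. arXiv:1902.02202.

\bibitem{PJA}
V. Paligadu, O. Johnson, and M. Aldridge, ``Small error algorithms for tropical group testing,'' 2023, arXiv:2309.07264.

\bibitem{YDJ}
L. Yu, F. Daly, and O. Johnson, ``A negative binomial approximation in group testing,'' 2022, arXiv:2203.07803.

\bibitem{chan}
C. L. Chan, P. H. Che, S. Jaggi, and V. Saligrama, ``Non-adaptive probabilistic group testing with noisy measurements: near-optimal bounds with efficient algorithms,'' in \emph{Proc. 49th Allerton Conf. Commun., Control, Comput.}, 2011, pp. 1832--1839.

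\bibitem{mal}
D. Malioutov and M. Malyutov, ``Boolean compressed sensing: LP relaxation for group testing,'' in \emph{Proc. IEEE Int. Conf. Acoust., Speech, Signal Process.}, 2012, pp. 3305--3308.

\end{thebibliography}

\end{document}
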